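\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proof}{\noindent{\sc Proof.} }

\begin{document}

\title{A Sharp Threshold for Zonotopic Invariants of Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask when the zonotopic abstract domain can bound the variables of a loop that applies, at each turn, one of $k\ge2$ linear maps, chosen nondeterministically, and adds an input ranging over a box. When the number of variables is unrestricted, the contraction rate $1/\sqrt k$ is a sharp threshold. At or below this rate, an inductive zonotopic invariant always exists. For each fixed rate strictly below it, a join operator with linearly many perturbation symbols leads to such an invariant. For each rate $\theta\in(1/\sqrt k,1)$, the existence of a zonotopic invariant is undecidable in some fixed dimension, even for rational loops that all contract the same polyhedral norm by $\theta$ and all share one polyhedral invariant. This remains true if the loop may be unfolded, its branches being joined at each turn, or if a fixed number of disjuncts is allowed.
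\end{abstract}

\section{Introduction}

The perturbed affine sets of Goubault and Putot \cite{GP09} describe the values of program variables by zonotopes, parameterized by noise symbols. They interpret affine assignments exactly. On a linear program without tests, precision is therefore lost only where control paths meet. Two abstract values have in general no least upper bound, so an analyser must choose a join there, and in a loop the effects of its choices accumulate.

For a stable linear recursive filter, finite bounds can always be obtained \cite{GP08}. Two questions are left for future work in \cite{GP09}: how upper bounds are best computed, and for which further numerical schemes the abstract iteration converges. We treat both, as far as boundedness is concerned, for loops whose body chooses among $k$ linear updates and adds a bounded input.

If the updates contract some norm by a factor $1/\sqrt k$ or better, a zonotopic invariant exists in every dimension, and we give join operators that come arbitrarily close to this rate. For any larger factor there are loops, in a large enough dimension, on which every sequence of joins diverges. Moreover, no algorithm can tell these loops from those that have a zonotopic invariant. For instance, the question is undecidable for loops with a single nondeterministic \texttt{if} statement, both branches of which contract a fixed polyhedral norm by $0.71$.

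The concrete behaviour of these programs is harmless: one polytope, known in advance, is an inductive invariant for all of them. The undecidability is created by the abstract domain. We show that the error which a zonotopic join must commit can be controlled exactly, and we use this error to compute.

\paragraph{Related work}
Join operators for affine sets are studied in \cite{GGP10,GLP12,GP08,GP09}. Our negative results apply to all operators that return zonotopes, whatever their cost.

Monniaux \cite{Mon26} recently proved that the existence of a polyhedral invariant establishing a safety property is undecidable for programs with linear guards. Fijalkow et al.\ \cite{FLOOPW} proved the analogous result for semilinear invariants of unguarded affine programs. Blondel and Tsitsiklis \cite{BT00} showed that the boundedness of matrix products is undecidable. Our loops have no guards and no safety property, and their stability is given, so these results do not apply to them.

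For $k$ matrices, the best ellipsoidal norm overestimates the joint spectral radius by a factor at most $\sqrt k$ \cite{BN05}. Our positive results build on the proof of this bound, and on the approximation of ellipsoids by zonotopes \cite{FLM77}. Lower bounds for ellipsoids \cite{AS98} do not carry over to zonotopes, which include all symmetric polygons and all parallelotopes. The main contribution of this paper is the negative side of the threshold. The ideas that its proof borrows are credited where they are used.

\paragraph{Contents}
Section \ref{loops} describes the loops, gives an example and states the main theorem. Section \ref{notations} relates invariants, abstract iterations and post-fixed points. Section \ref{below} proves the positive results. Section \ref{above} builds the undecidable family of loops and draws the consequences for Kleene-like iterations.

\section{Analysing linear loops with zonotopes}
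\label{loops}

\paragraph{Linear loops}
To a family $\cA=(A_1,\dots,A_k)$ of real $p\times p$ matrices we associate the following program, with a real number semantics. We call it the \emph{loop of} $\cA$.
\begin{verbatim}
      x = any vector in [-1,1]^p;
      while (true) {
        e = any vector in [-1,1]^p;
        i = any index in {1,...,k};
        x = A[i]*x + e;  }
\end{verbatim}
We write $\Omega$ for the box $[-1,1]^p$, in whichever dimension is at hand. For a word $w=i_1\cdots i_t$ we put $A_w=A_{i_t}\cdots A_{i_1}$. The contraction rate of the loop is the joint spectral radius
\[\rho(\cA)=\lim_{t\to\infty}\max_{|w|=t}\|A_w\|^{1/t}.\]
It is also the infimum of $\max_i\|A_i\|$ over all operator norms \cite{RS60}. If $\|A_i\|\le\theta<1$ for all $i$ in an operator norm, then the corresponding ball of radius $\max_{e\in\Omega}\|e\|/(1-\theta)$ is an inductive invariant.

A \emph{zonotope} is a translate of a finite Minkowski sum $\sum_j[-g_j,g_j]$. The vectors $g_j$ are its \emph{generators}, one for each noise symbol.

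\begin{definition}
For the loop of $\cA$:
\begin{itemize}
\item a \emph{zonotopic invariant} is a zonotope $Z$ such that $\Omega\subseteq Z$ and $A_iZ+\Omega\subseteq Z$ for all $i$;
\item a \emph{run} is a sequence of zonotopes $(Z_t)_{t\ge0}$ such that $\Omega\subseteq Z_0$ and $A_iZ_t+\Omega\subseteq Z_{t+1}$ for all $i$ and $t$;
\item an \emph{invariant with $D$ disjuncts} is a list of zonotopes $Z^1,\dots,Z^D$ such that each of the sets $\Omega$ and $A_iZ^a+\Omega$ is contained in some member of the list.
\end{itemize}
\end{definition}

Every sound zonotopic iteration that merges the branches at the end of the body produces a run, whatever its joins and its reductions of noise symbols. If it succeeds after initial or cyclic unfolding, it produces an eventually periodic run, which is bounded.

\paragraph{Introductory example}
Let $S=\{(1,1,1),(-1,1,1),(1,-1,1),(1,1,-1)\}$. For all $x\in\R^3$,
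\begin{equation}\label{three}
\sum_{s\in S}|\ip sx|\ \ge\ 2\|x\|_1 .
\end{equation}
Indeed, $\pm S$ is the set of all sign vectors, so we may assume $x\ge0$, and the elements of $S$ add up to $(2,2,2)$. This inequality is behind the known factor $3/2$ between the octahedron and zonotopes \cite{Sch01}.

Take $p=3$ and the twelve matrices $\frac23e_is\tr$, where $s\in S$ and the $e_i$ are the basis vectors. They contract the $\ell_1$ norm by $2/3$, and the octahedron $\|x\|_1\le9$ is an invariant. Suppose that a zonotope $Z$ with generators $g_j$ is one too. Its half-width in direction $u$ is $h(u)=\sum_j|\ip u{g_j}|$. Put $m=\max_{s\in S}h(s)$. Invariance gives $h(e_i)\ge\frac23m+1$, and summing (\ref{three}) over the generators gives
\[4m\ \ge\ 2\sum_ih(e_i)\ \ge\ 4m+6,\]
which is absurd. The following theorem determines the rates at which such a failure can occur, and shows that it cannot be detected there.

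\paragraph{Main result}
Let $H\subseteq\N$ be the halting set.

\begin{theorem}\label{main}
Let $k\ge2$, and consider loops with $k$ branches.
\begin{enumerate}
\item If $\rho(\cA)\le1/\sqrt k$, the loop of $\cA$ has a zonotopic invariant.
\item Let $0<\theta<1/\sqrt k$. For every $p$ there is a join operator on perturbed affine sets, depending only on $k,\theta,p$, that produces a bounded run on every loop in dimension $p$ with $\rho(\cA)\le\theta$. Its results have at most $c(k,\theta)\,p$ perturbation symbols.
\item Let $1/\sqrt k<\theta<1$ and $D\ge1$. There are a dimension $p$, a polyhedral norm on $\R^p$, and a computable sequence $(\cA_n)_{n\in\N}$ of families of $k$ rational $p\times p$ matrices, all of operator norm at most $\theta$, such that:
\begin{itemize}
\item if $n\in H$, the loop of $\cA_n$ has a zonotopic invariant;
\item if $n\notin H$, it has no invariant with $D$ disjuncts and no bounded run.
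\end{itemize}
\end{enumerate}
\end{theorem}

\section{Affine sets and invariants: notations and properties}
\label{notations}

The support function of a compact convex set $K$ is $h_K(u)=\max_{x\in K}\ip ux$. We have $h_{K+K'}=h_K+h_{K'}$ and $h_{AK}(u)=h_K(A\tr u)$, and $K\subseteq K'$ if and only if $h_K\le h_{K'}$. In particular, a common summand can be cancelled from an inclusion. We write $K\Subset K'$ if $K$ lies in the interior of $K'$, that is, if $h_K(u)<h_{K'}(u)$ for all $u\neq0$.

A zonotope is \emph{centered} if its center is $0$. Its support function is then $\sum_j|\ip u{g_j}|$. It is \emph{solid} if it is centered and has non-empty interior. Centering is the map $Z\mapsto\frac12(Z-Z)$. It preserves inclusions, and commutes with sums and linear maps.

We recall the definitions of \cite{GP09}. A \emph{perturbed affine set} is a pair $X=(C,P)$ of matrices with $p$ columns. The rows of $C$ hold the constant terms and the coefficients of the central symbols, which here stand for inputs. The rows of $P$ hold the coefficients of the perturbation symbols. The concretisation $\gamma(X)$ is the zonotope whose center is the first row of $C$ and whose generators are all the other rows of $C$ and $P$. The order is
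\[(C,P)\le(C',P')\iff\forall u,\ \ \|(C'-C)u\|_1+\|Pu\|_1\le\|P'u\|_1,\]
where $C$ and $C'$ are padded with zero rows if necessary. By the triangle inequality, $X\le X'$ implies $\gamma(X)\subseteq\gamma(X')$. The initial value of our loop and the transfer function of its $i$-th branch are
\[X_0=\left(\begin{pmatrix}0\\I\end{pmatrix},0\right),\qquad
F_i(C,P)=\left(\begin{pmatrix}CA_i\tr\\I\end{pmatrix},PA_i\tr\right).\]
Thus $\gamma(X_0)=\Omega$ and $\gamma(F_i(X))=A_i\gamma(X)+\Omega$.

\begin{definition}
The \emph{zonotopic rate} $\zeta(\cA)$ of a finite family $\cA$ is the infimum of the $\lambda>0$ for which some solid zonotope $Z$ satisfies $AZ\subseteq\lambda Z$ for all $A\in\cA$.
\end{definition}

This rate is positively homogeneous and independent of the basis. We have $\zeta(\cA)<1$ exactly when some solid zonotope satisfies $AZ\Subset Z$ for all $A\in\cA$.

\begin{lemma}\label{equiv}
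The following are equivalent:
\begin{enumerate}
\item[(a)] $\zeta(\cA)<1$;
\item[(b)] some perturbed affine set $X$ satisfies $X_0\le X$ and $F_i(X)\le X$ for all $i$;
\item[(c)] the loop of $\cA$ has a zonotopic invariant;
\item[(d)] the loop of $\cA$ has a bounded run.
\end{enumerate}
Moreover, if a run satisfies $Z_T\subseteq T\Omega$ for some $T\ge1$, then $Z_0+\dots+Z_{T-1}$ is an invariant.
\end{lemma}

\Proof
Assume (a). After scaling, some solid zonotope $Z$ satisfies $A_iZ+\Omega\subseteq Z$ for all $i$. Let the rows of $P$ be its generators. Then $\|u\|_1+\|PA_i\tr u\|_1\le\|Pu\|_1$, so $X=(0,P)$ satisfies (b). Taking concretisations, (b) implies (c). Centering an invariant shows that (c) implies (a). An invariant gives a constant run, so (c) implies (d).

It remains to prove the last assertion, which shows that (d) implies (c). Put $Y=Z_0+\dots+Z_{T-1}$. Every $Z_t$ contains $0$, so $\Omega\subseteq Y$. Adding the inclusions that define the run gives
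\[A_iY+(T+1)\Omega\ \subseteq\ Y+Z_T\ \subseteq\ Y+T\Omega ,\]
and we cancel $T\Omega$.\qed

\section{Invariants up to the threshold}
\label{below}

\subsection{Existence}

Following \cite{BN05}, we use the operator $\Lambda(Q)=\sum_iA_iQA_i\tr$ on symmetric matrices. Since $\Lambda^t(Q)=\sum_{|w|=t}A_wQA_w\tr$, its spectral radius is at most $k\rho(\cA)^2$. At the rate $1/\sqrt k$ itself there may be no strictly contracted ellipsoid. We handle this case by a perturbation, based on the following classical fact \cite[Sect.~3.5]{Sch14}: every even $C^\infty$ function on the unit sphere of $\R^p$, $p\ge2$, can be written $u\mapsto\int|\ip uv|\,g(v)\,dv$, where $g$ is continuous on the sphere.

\begin{lemma}\label{exist}
If $k\ge2$ and $\rho(\cA)\le1/\sqrt k$, then $\zeta(\cA)<1$.
\end{lemma}

\Proof
We use induction on $p$, the case $p=1$ being clear. Suppose first that the $A_i$ have a common non-trivial invariant subspace. In a suitable basis they are block upper triangular. Both families of diagonal blocks satisfy the hypothesis, so they map solid zonotopes $Z'$ and $Z''$ into their interiors. For small $\eta>0$, the $A_i$ then map $Z'\times\eta Z''$ into its interior.

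Suppose now that there is no such subspace. The operator $\Lambda$ preserves the cone of positive semidefinite matrices, so it has an eigenvector $Q\neq0$ in this cone. The eigenvalue is at most $1$, hence $A_iQA_i\tr\preceq Q$ for all $i$. The range of $Q$ is then invariant under the $A_i$, so $Q$ is definite. After a change of basis, $Q=I$ and $\|A_i\tr u\|_2\le\|u\|_2$.

As $\rho(\cA)<1$, all the $A_i\tr$ strictly contract some norm. Approximate this norm uniformly on the sphere by an even smooth function $f$, and extend $f$ positively homogeneously. If the approximation is close enough, $f(A_i\tr u)<f(u)$ for all $u\ne0$. Both $f$ and $\|\cdot\|_2$ have integral representations as above, the latter with a constant positive density. So for large $K$, the function $h=f+K\|\cdot\|_2$ has a positive density. It still satisfies $h(A_i\tr u)<h(u)$ for $u\ne0$.

Riemann sums for $h$ are support functions of centered zonotopes, and they converge to $h$ uniformly on bounded sets. By compactness of the sphere, a fine enough sum satisfies the same strict inequalities, and its zonotope is solid.\qed

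\medskip
With Lemma \ref{equiv}, this proves part 1 of Theorem \ref{main}.

\subsection{The join operator}

Fix $\epsilon>0$. By \cite{FLM77}, there is a matrix $\Phi$ with $p$ columns and at most $c(\epsilon)p$ rows such that
\[\|v\|_2\le\|\Phi v\|_1\le(1+\epsilon)\|v\|_2\qquad(v\in\R^p).\]
For a matrix $G$ with non-zero rows $g_j$, seen as vectors of $\R^p$, put
\[|G|=\sum_j\|g_j\|_2,\qquad q(G)=|G|\sum_j\frac{g_jg_j\tr}{\|g_j\|_2}.\]
The Cauchy--Schwarz inequality gives $\|Gu\|_1^2\le u\tr q(G)u\le|G|^2\|u\|_2^2$. For a perturbation matrix $P$, put $\hat q(P)=(1+\epsilon)^2V\tr V$ if $P=\Phi V$ for some (necessarily unique) matrix $V$, and $\hat q(P)=q(P)$ otherwise. In both cases $\|Pu\|_1^2\le u\tr\hat q(P)u$.

The join below averages the central parts, like the midpoint formula of \cite{GP09}, and encloses what remains in a nearly ellipsoidal zonotope.

\begin{definition}
The join $\bigsqcup_{i=1}^k(C^i,P^i)$ is $(C,\Phi Q^{1/2})$, where
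\[C=\frac1k\sum_iC^i,\qquad Q=\sum_i\Big((1+\epsilon)\,\hat q(P^i)+(1+1/\epsilon)\,q(C^i-C)\Big).\]
\end{definition}

\begin{lemma}\label{join}
This join is an upper bound of its arguments for $\le$. If $(1+\epsilon)^3k\rho(\cA)^2<1$, the concretisations of the iterates $X_{t+1}=\bigsqcup_iF_i(X_t)$ form a bounded run.
\end{lemma}

\Proof
From $(a+b)^2\le(1+1/\epsilon)a^2+(1+\epsilon)b^2$ we get, for each $i$,
\[\big(\|(C-C^i)u\|_1+\|P^iu\|_1\big)^2\le u\tr Qu\le\|\Phi Q^{1/2}u\|_1^2 .\]
So the join is an upper bound, and the $\gamma(X_t)$ form a run.

Write $X_t=(C_t,\Phi Q_t^{1/2})$, with $Q_0=0$, and let $\bar A=\frac1k\sum_iA_i$. Apart from a zero row, $C_t$ consists of the blocks $(\bar A^j)\tr$ for $0\le j\le t$. As $\|\bar A^j\|\le\max_{|w|=j}\|A_w\|$ and $\rho(\cA)<1$, the sequence $|C_t|$ is bounded. The perturbation matrix of $F_i(X_t)$ is $\Phi Q_t^{1/2}A_i\tr$. Therefore
\[Q_{t+1}=(1+\epsilon)^3\Lambda(Q_t)+N_t,\]
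where the matrices $N_t$ are bounded because $|C_t|$ is. The spectral radius of $(1+\epsilon)^3\Lambda$ is less than $1$, so $Q_t$ is bounded.\qed

\medskip
Choosing $\epsilon$ with $(1+\epsilon)^3k\theta^2<1$ proves part 2 of Theorem \ref{main}. Lemma \ref{equiv} then supplies a stopping criterion, $\gamma(X_T)\subseteq T\Omega$, and an invariant.

For comparison, the operator $\nabla$ of \cite{GP09} has no such guarantee independent of $p$. Take $A_1=-A_2=\theta W/\sqrt p$, with $W$ a Hadamard matrix, so that $\rho=\theta$. The two branches have opposite coefficients on all old symbols, and $\nabla$ discards these. The iterates are boxes of radii $r_{t+1}=\theta\sqrt p\,r_t+1$, which diverge as soon as $\theta\ge1/\sqrt p$.

\section{Computing with joins}
\label{above}

\subsection{Rationale}

In the introductory example, a zonotope that contains three segments must be larger than their convex hull. We first turn this defect into an operation: a suitable join, followed by projections, forces the analysis to compute a Minkowski sum. The existence of an invariant then expresses the convergence of a series $\sum_w\|M_w\|$, which we show to be undecidable.

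This alone gives no control of the concrete rate. We next build $O(N\log N)$ branches that do not increase the concrete norm, but multiply the zonotopic rate by an exactly known factor, at least $\sqrt N/32$. A choice among these branches can be spread over about $\log_kN$ turns of a loop with $k$ branches. The loss per turn then tends to $\sqrt k$.

\subsection{Definition of networks}

It is convenient to work with several control points.

\begin{definition}
A \emph{network} is a finite directed multigraph with a space $\R^{d_v}$ at each vertex $v$, and a linear map $A_e:\R^{d_v}\to\R^{d_{v'}}$ on each edge $e:v\to v'$. It is \emph{solvable} if there are solid zonotopes $Z_v\subseteq\R^{d_v}$ with $A_eZ_v\Subset Z_{v'}$ for every edge $e:v\to v'$.
\end{definition}

Suppose that at most $k$ edges enter each vertex, and number them. The \emph{flattening} of the network is the family $(A_1,\dots,A_k)$ on $\prod_v\R^{d_v}$ defined as follows: $(A_ix)_{v'}=A_ex_v$ if $e:v\to v'$ is the $i$-th edge entering $v'$, and $(A_ix)_{v'}=0$ if there is no such edge.

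\begin{lemma}\label{flat}
A network is solvable if and only if its flattening $\cA$ satisfies $\zeta(\cA)<1$.
\end{lemma}

\Proof
Given a solution $(Z_v)$, each $A_i$ maps $\prod_vZ_v$ into its interior. Conversely, let $Z$ be solid with $A_iZ\Subset Z$ for all $i$. The projections $\pi_v$ onto the factors are open maps, so the $\pi_vZ$ are solid zonotopes, and $A_e\pi_vZ=\pi_{v'}A_iZ\Subset\pi_{v'}Z$.\qed

\subsection{Minkowski sums from joins}

For $s\in S$, define $\sigma_s:(\R^d)^3\to\R^d$ by $\sigma_s(x_1,x_2,x_3)=s_1x_1+s_2x_2+s_3x_3$.

\begin{lemma}\label{adder}
Let $X,U,Y\subseteq\R^d$ be centered zonotopes. Consider the following conditions on a centered zonotope $Z\subseteq(\R^d)^3$:
\begin{equation}\label{add}
X\times0\times0,\quad 0\times X\times0,\quad 0\times0\times2U\ \subseteq\ Z,\qquad \sigma_sZ\subseteq Y\quad(s\in S).
\end{equation}
\begin{enumerate}
\item If some $Z$ satisfies (\ref{add}), then $X+U\subseteq Y$.
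\item If $U$ is solid, $X=V+U$ for a centered zonotope $V$, and $Y=X+U$, then some solid $Z$ satisfies (\ref{add}).
\end{enumerate}
\end{lemma}

\Proof
Fix $u\in\R^d$. For each generator $(g_1,g_2,g_3)$ of $Z$, apply (\ref{three}) to the vector $(\ip u{g_i})_{i\le3}$, and add the results. With $\pi_1,\pi_2,\pi_3$ the three projections, we get
\[4h_Y(u)\ge\sum_{s\in S}h_{\sigma_sZ}(u)\ge2\sum_{i=1}^3h_{\pi_iZ}(u)\ge4h_X(u)+4h_U(u).\]
This proves the first claim.

For the second, write $(a,b,c)K=\{(ax,bx,cx):x\in K\}$, and let
\begin{align*}
2Z={}&(1,1,0)V+(1,-1,0)V\\
&+(1,0,1)U+(1,0,-1)U\\
&+(0,1,1)U+(0,1,-1)U .
\end{align*}
This zonotope is solid because $U$ is. In each line, $\sigma_s$ annihilates one term and maps the other onto $2V$ or $2U$. Hence $\sigma_sZ=V+2U=Y$. For $v\in V$ and $u\in U$, the three remaining inclusions follow from
\begin{align*}
2(v+u,0,0)&=(v,v,0)+(v,-v,0)+(u,0,u)+(u,0,-u),\\
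2(0,v+u,0)&=(v,v,0)-(v,-v,0)+(0,u,u)+(0,u,-u),\\
2(0,0,2u)&=(u,0,u)-(u,0,-u)+(0,u,u)-(0,u,-u).
\end{align*}
\qed

The sum is thus computed exactly when $U$ is already a summand of $X$. At a fixed point this can be arranged. Call a family $\cM=(M_1,\dots,M_r)$ of $d\times d$ matrices \emph{summable} if $\sum_w\|M_w\|<\infty$, the sum being over all finite words.

\begin{lemma}\label{summable}
$\cM$ is summable if and only if $\sum_aM_aX\Subset X$ for some solid zonotope $X$.
\end{lemma}

\Proof
If $\cM$ is summable, then $\sum_{|w|=T}M_w\Omega\Subset\Omega$ for some $T\ge1$, and we can take $X=\sum_{|w|<T}M_w\Omega$. Conversely, given $X$, we have $\sum_aM_aX\subseteq\lambda X$ for some $\lambda<1$. Iterating gives $\sum_{|w|=t}h_X(M_w\tr u)\le\lambda^th_X(u)$. Since $h_X$ is a norm, we conclude by summing over $t$ and over a basis of vectors $u$.\qed

\medskip
We associate with $\cM$ a network with vertices $0,1,\dots,r$, carrying $\R^d$, and $1',\dots,r'$, carrying $(\R^d)^3$. For each $a=1,\dots,r$ it has
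\begin{itemize}
\item two edges $(a-1)\to a'$, with maps $x\mapsto(x,0,0)$ and $x\mapsto(0,x,0)$;
\item one edge $0\to a'$, with map $x\mapsto(0,0,2M_ax)$;
\item four edges $a'\to a$, with maps $\sigma_s$, $s\in S$.
\end{itemize}
A last edge $r\to0$ carries $x\mapsto x/2$. At most four edges enter each vertex. We write $\cB(\cM)$ for the flattening, a family of four matrices.

\begin{lemma}\label{sumnet}
$\zeta(\cB(\cM))<1$ if and only if $\cM$ is summable.
\end{lemma}

\Proof
We use Lemmas \ref{flat} and \ref{summable}. Let $(Z_v)$ be a solution of the network. The first part of Lemma \ref{adder} gives $Z_{a-1}+M_aZ_0\subseteq Z_a$. Hence $Z_0+\sum_aM_aZ_0\subseteq Z_r\Subset2Z_0$, and we cancel $Z_0$.

Conversely, suppose that $\sum_aM_aX\Subset X$ with $X$ solid. Put $U_a=M_aX+\eta\Omega$, with $\eta>0$ so small that $Z_0:=\sum_aU_a$ is contained in $X$. Then $M_aZ_0\Subset U_a$, so there is $\lambda\in(0,1)$ with $M_aZ_0\subseteq\lambda U_a$ for all $a$. Put $Z_a=Z_{a-1}+\lambda U_a$. Each $Z_{a-1}$ is the sum of $\lambda U_a$ and a centered zonotope, so the second part of Lemma \ref{adder} provides a solid $Z_{a'}$.

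All the required inclusions now hold, though perhaps not strictly, and $\frac12Z_r=\frac{1+\lambda}2Z_0$. Every edge but the last goes forward in the list $0,1',1,\dots,r',r$. Multiply the zonotopes of this list by $1,\kappa,\dots,\kappa^{2r}$, where $\kappa>1$ and $\kappa^{2r}(1+\lambda)<2$. All inclusions become strict.\qed

\subsection{Encoding Diophantine equations}

Kiefer \cite{Kie18} showed that it is undecidable whether a sum $\sum_w|\ip c{M_wv}|$ exceeds a threshold, by comparing it with a computable signed sum. We use the same comparison, but we need the opposite inequality: a solution of the encoded problem must make the sum smaller. An auxiliary variable $y$ achieves this. We then restart the computation with a matrix of rank one, as in \cite{BT00}.

\begin{lemma}\label{dioph}
There is a computable sequence $(\cM_n)$ of families of rational matrices such that $\cM_n$ is summable if and only if $n\in H$. The number and size of the matrices do not depend on $n$, and their entries are bounded independently of $n$.
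\end{lemma}

\Proof
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is an integer polynomial $\Delta$ such that $n\in H$ if and only if $\Delta(n,x)=0$ for some $x\in\N^m$. Put
\[f_n(x,y)=\big(\Delta(n,x)^2-1-y\big)^2-1 .\]
At integer points, $f_n$ equals $-1$ if $y=\Delta(n,x)^2-1$, and is non-negative otherwise. Writing $[\cdot]$ for the indicator of a condition, we have there
\begin{equation}\label{abs}
|f_n(x,y)|=f_n(x,y)+2\,[\,y=\Delta(n,x)^2-1\,].
\end{equation}

Let $\Sigma=\{1,\dots,m\}\times\{0,1\}$, and let the letter $(i,b)$ act by $(x,y)\mapsto(x+e_i,2y+b)$. Let $v(x,y)$ be the vector of all monomials in $x,y$ up to a fixed degree that bounds the degrees of all the $f_n$. Each letter $a$ acts on $v$ by an integer matrix $T_a$, and $f_n=\ip{c_n}v$ for a computable integer vector $c_n\neq0$. Fix a rational $\delta\in(0,1/m)$ such that the matrices $M_a=\delta T_a$ satisfy $\sum_a\|M_a\|<1$, in the Euclidean operator norm. Put $v_0=v(0,0)$ and
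\[\nu(c)=\sum_{w\in\Sigma^*}|\ip c{M_wv_0}| .\]
The orbit of $(0,0)$ is the set of $(x,y)\in\N^{m+1}$ with $y<2^{x_1+\dots+x_m}$. It contains arbitrarily large grids, so no non-zero polynomial vanishes on it. Hence $\nu$ is a norm, and it does not depend on $n$.

Group the words $w$ by the sequence $\iota\in\{1,\dots,m\}^*$ of their first components. All words of a group lead from $(0,0)$ to the same $x=x_\iota$, while $y$ takes each of the values $0,\dots,2^{|\iota|}-1$ exactly once. By (\ref{abs}),
\[\nu(c_n)=\Big\langle c_n,\Big(I-\sum_aM_a\Big)^{-1}v_0\Big\rangle
+2\sum_\iota\delta^{|\iota|}\,\big[\,1\le\Delta(n,x_\iota)^2\le2^{|\iota|}\,\big].\]
Let $t_n$ be the same expression with the condition ``$1\le$'' deleted. Then $0<\nu(c_n)\le t_n$, and $\nu(c_n)<t_n$ if and only if $n\in H$.

The number $t_n$ is rational and computable from $n$. Indeed, the coordinates of $x_\iota$ are at most $|\iota|$, so $\Delta(n,x_\iota)^2\le2^{|\iota|}$ holds for all $\iota$ beyond a computable length. The last sum in $t_n$ is therefore $1/(1-m\delta)$ minus a computable finite sum.

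Let $\cM_n$ consist of the $M_a$, $a\in\Sigma$, and of $M_*=v_0c_n\tr/t_n$. The entries are bounded because $\nu(c_n/t_n)\le1$. For $j\ge1$ and $w_0,\dots,w_j\in\Sigma^*$,
\[M_{w_j}M_*\cdots M_{w_1}M_*M_{w_0}
=\Big(\prod_{l=1}^{j-1}\frac{\ip{c_n}{M_{w_l}v_0}}{t_n}\Big)\,M_{w_j}M_*M_{w_0}.\]
So the norms of the products with exactly $j$ factors $M_*$ add up to $K_n(\nu(c_n)/t_n)^{j-1}$, where $0<K_n<\infty$. The products without $M_*$ contribute a finite amount. Thus $\cM_n$ is summable if and only if $\nu(c_n)<t_n$.\qed

\subsection{Amplifying the loss of precision}

We need a weak form of the results of \cite{FLM77,Kas77} on Euclidean subspaces of $\ell_1$. We include its standard proof.

\begin{lemma}\label{signs}
For $N\ge2$ there are $J=O(N\log N)$ vectors $s_1,\dots,s_J\in\{-1,1\}^N$ such that $\frac1J\sum_j|\ip{s_j}x|\ge\|x\|_2/32$ for all $x\in\R^N$.
\end{lemma}

\Proof
Draw the $s_j$ independently and uniformly, and let $\|x\|_2=1$. The variable $\ip{s_j}x$ has second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, $|\ip{s_j}x|\ge1/2$ with probability at least $3/16$. By Hoeffding's inequality, this happens for at least $J/8$ indices, except with probability at most $e^{-J/128}$. The average is then at least $1/16$.

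The unit sphere has a $1/(32\sqrt N)$-net with at most $(96\sqrt N)^N$ points. If $J>128N\ln(96\sqrt N)$, some draw is good for all of them. The average is a $\sqrt N$-Lipschitz function of $x$, so it is at least $1/32$ on the whole sphere.\qed

\medskip
A lower bound on the loss would not be enough, since the reduction must preserve the distinction between $\zeta<1$ and $\zeta\ge1$. The next lemma gives an exact factor. We write $\cB\otimes\cG$ for the family of all Kronecker products $B\otimes G$ with $B\in\cB$ and $G\in\cG$.

\begin{lemma}\label{amplify}
For every $N\ge2$ there are a rational $\tau\ge\sqrt N/32$ and a family $\cG$ of $O(N\log N)$ integer $N\times N$ matrices, each of $\ell_1$ operator norm $1$, such that
\[\zeta(\cB\otimes\cG)=\tau\,\zeta(\cB)\]
for every $d$ and every finite family $\cB$ of $d\times d$ matrices.
\end{lemma}

\Proof
\emph{A linear program.} Take the $s_j$ of Lemma \ref{signs}. Let $\cC$ be the set of $(\alpha,\beta)\in\R^N\times\R^J$ for which some centered zonotope $R\subseteq\R^N$ satisfies
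\[\alpha_ie_i\in R\quad(i\le N),\qquad h_R(s_j)\le\beta_j\quad(j\le J).\]
We claim that this holds if and only if there are vectors $r_\sigma\in\R^N$, indexed by $\sigma\in\{-1,1\}^N$, with
\[\sum_\sigma\sigma_ir_\sigma=\alpha_ie_i\quad(i\le N),\qquad\sum_\sigma|\ip{s_j}{r_\sigma}|\le\beta_j\quad(j\le J).\]
Such vectors generate a suitable $R$. Conversely, let $R$ have generators $g_l$, and write $\alpha_ie_i=\sum_lt_{il}g_l$ with $|t_{il}|\le1$. Write each vector $(t_{il})_i$ as a convex combination $\sum_\sigma c_{l\sigma}\sigma$, and take $r_\sigma=\sum_lc_{l\sigma}g_l$. This proves the claim, and shows that $\cC$ is a rational polyhedral cone.

Let $\tau$ be the minimum of $t$ subject to $(\alpha,\beta)\in\cC$, $\alpha_i\ge1$ and $\beta_j\le t$. This rational linear program is feasible and bounded, so $\tau$ is rational and attained. Let $R^*$ be an optimal zonotope, with generators $r_l$. It contains all the $e_i$, so it is solid, and
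\[\tau\ge\frac1J\sum_jh_{R^*}(s_j)\ge\frac1{32}\sum_l\|r_l\|_2
\ge\frac1{32\sqrt N}\sum_ih_{R^*}(e_i)\ge\frac{\sqrt N}{32}.\]

By linear programming duality, there are multipliers $a_i,b_j\ge0$ such that
\[t+\sum_ia_i(1-\alpha_i)+\sum_jb_j(\beta_j-t)\ge\tau\qquad\text{for all }t\in\R,\ (\alpha,\beta)\in\cC .\]
It follows that $\sum_jb_j=1$ and $\sum_ia_i\ge\tau$. As $\cC$ is a cone, it also follows that $\sum_jb_j\beta_j\ge\sum_ia_i\alpha_i$ on $\cC$. With the probability vector $\mu=a/\sum_ia_i$, we obtain
\begin{equation}\label{dual}
\sum_jb_j\beta_j\ \ge\ \tau\sum_i\mu_i\alpha_i\qquad\text{for all }(\alpha,\beta)\in\cC\text{ with }\alpha\ge0 .
\end{equation}

\emph{The family.} The non-negative matrices $(\xi_{ij})$ with row sums $\mu_i$ and column sums $b_j$ form a non-empty polytope, defined by $N+J$ equations. Take a vertex $\xi$ of it. It has at most $N+J$ non-zero entries. We put
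\[\cG=\{e_is_j\tr:\xi_{ij}>0\}.\]
We identify $\R^d\otimes\R^N$ with the $d\times N$ matrices, so that $(B\otimes G)W=BWG\tr$.

\emph{Upper bound.} We use the tensor product of zonotopes, see \cite{AL16}. If $X$ and $R$ are centered, with generators $g$ and $r$, then $X\otimes R$ is the centered zonotope generated by all the $gr\tr$. Its support function is
\[W\mapsto\sum_{g,r}|g\tr Wr|=\sum_rh_X(Wr)=\sum_gh_R(W\tr g).\]
So $X\otimes R$ increases with $X$ and with $R$, and it is solid if both are. For $G=e_is_j\tr$ we have $GR^*=h_{R^*}(s_j)[-e_i,e_i]\subseteq\tau R^*$. Hence, if $BX\subseteq\lambda X$, then
\[(B\otimes G)(X\otimes R^*)=BX\otimes GR^*\subseteq\lambda\tau\,(X\otimes R^*).\]
This gives $\zeta(\cB\otimes\cG)\le\tau\zeta(\cB)$.

\emph{Lower bound.} Let $Z$ be solid, with $(B\otimes G)Z\subseteq\lambda Z$ for all $B\in\cB$ and $G\in\cG$. Put
\[X_j=\{Ws_j:W\in Z\},\qquad X=\sum_jb_jX_j,\qquad R_u=\{W\tr u:W\in Z\}\quad(u\in\R^d).\]
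The $X_j$ and $X$ are solid zonotopes of $\R^d$. Each $R_u$ is a centered zonotope of $\R^N$, and $h_{R_u}(s_j)=h_{X_j}(u)$.

Fix $B$ and $u$. The hypothesis gives $GR_{B\tr u}\subseteq\lambda R_u$ for all $G\in\cG$. So $\lambda R_u$ contains $h_{X_j}(B\tr u)\,e_i$ whenever $\xi_{ij}>0$. Let $\alpha_i$ be the largest $h_{X_j}(B\tr u)$ with $\xi_{ij}>0$, or $0$ if there is no such $j$, and let $\beta_j=\lambda h_{X_j}(u)$. The zonotope $\lambda R_u$ shows that $(\alpha,\beta)\in\cC$. By (\ref{dual}),
\[\lambda h_X(u)\ \ge\ \tau\sum_i\mu_i\alpha_i\ \ge\ \tau\sum_{i,j}\xi_{ij}\,h_{X_j}(B\tr u)\ =\ \tau\,h_X(B\tr u).\]
Thus $BX\subseteq(\lambda/\tau)X$ for all $B\in\cB$, and $\tau\zeta(\cB)\le\lambda$.\qed

\subsection{Disjunctions}

Call a family $\cE$ \emph{$D$-stable} if there are solid zonotopes $Z^1,\dots,Z^D$, not necessarily distinct, such that each $EZ^a$, for $E\in\cE$, lies in the interior of one of them. We make disjuncts useless at the price of a constant factor in the number of matrices.

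Let $\cE=(E_1,\dots,E_K)$ and $\Gamma=\{1,\dots,KD^D\}$. Define $\cE'$ as the family of the block diagonal matrices
\[E'_l=\bigoplus_{\chi:\Gamma\to\{1,\dots,K\}}E_{\chi(l)}\qquad(l\in\Gamma),\]
with one block for each map $\chi$.

\begin{lemma}\label{disj}
If $\zeta(\cE)<1$ then $\zeta(\cE')<1$. If $\cE'$ is $D$-stable then $\zeta(\cE)<1$.
\end{lemma}

\Proof
For the first claim, take the product of copies of a zonotope that $\cE$ maps into its interior.

For the second, choose for each $l\in\Gamma$ a map $\phi_l$ from $\{1,\dots,D\}$ to itself such that $E'_lZ^a\Subset Z^{\phi_l(a)}$ for all $a$. There are $D^D$ maps from this set to itself, so some $K$ indices $l$ share the same map $\phi$. Choose $\chi$ sending these indices onto $\{1,\dots,K\}$, and let $Y^a$ be the projection of $Z^a$ on the block $\chi$. Then $E_iY^a\Subset Y^{\phi(a)}$ for all $i$ and $a$. The sum $Y$ of the $Y^a$ along a cycle of $\phi$ is a solid zonotope, and $E_iY\Subset Y$ for all $i$.\qed

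\subsection{The undecidable loops}

\noindent{\sc Proof of part 3 of Theorem \ref{main}.}
Decreasing $\theta$ if necessary, we assume that it is rational. Write $\theta=k^{-\beta}$, with $0<\beta<1/2$.

Let $\cB_n=\cB(\cM_n)$. By Lemmas \ref{sumnet} and \ref{dioph}, it consists of four rational matrices of fixed size, and $\zeta(\cB_n)<1$ if and only if $n\in H$. Their $\ell_1$ operator norms are at most a constant $c$ independent of $n$. For an integer $N$ to be chosen, take $\cG$ and $\tau$ from Lemma \ref{amplify}. Put $\cE_n=\tau^{-1}(\cB_n\otimes\cG)$, so that $\zeta(\cE_n)=\zeta(\cB_n)$.

The family $\cE_n'$ has $K'=4D^D|\cG|=O(N\log N)$ members, each of $\ell_1$ operator norm at most $c/\tau$. Let $L=\lceil\log_kK'\rceil$. We have $\theta^L\ge\theta\,(K')^{-\beta}$ and $c/\tau\le32c/\sqrt N$. Since $\beta<1/2$, we can fix $N$, independently of $n$, so that
\begin{equation}\label{small}
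c/\tau\le\theta^L .
\end{equation}

List all members of $\cE'_n$, with repetitions, as $E^{(w)}$ for $w\in\{1,\dots,k\}^L$. We define a network whose vertices are the words over $\{1,\dots,k\}$ of length less than $L$. Each carries the space on which $\cE'_n$ acts. Let $o$ be the empty word. The $i$-th edge entering $v$
\begin{itemize}
\item comes from $vi$ and carries $\theta I$, if $|v|<L-1$;
\item comes from $o$ and carries $\theta^{1-L}E^{(vi)}$, if $|v|=L-1$.
\end{itemize}
Let $\cA_n=(A_1,\dots,A_k)$ be the flattening. It is rational and computable from $n$, and its dimension does not depend on $n$. By (\ref{small}), every edge has $\ell_1$ operator norm at most $\theta$. So each $A_i$ has operator norm at most $\theta$ for the polyhedral norm $\max_v\|x_v\|_1$.

Suppose that $n\in H$. By Lemma \ref{disj}, there are $\lambda\in(0,1)$ and a solid zonotope $Z$ with $EZ\subseteq\lambda^LZ$ for all $E\in\cE'_n$. Put $Z_v=(\lambda/\theta)^{|v|}Z$. Every edge $e:v\to v'$ satisfies $A_eZ_v\subseteq\lambda Z_{v'}$, so the network is solvable. By Lemmas \ref{flat} and \ref{equiv}, the loop of $\cA_n$ has a zonotopic invariant.

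Conversely, suppose that this loop has an invariant with $D$ disjuncts. By Lemma \ref{equiv}, this is so in particular if it has a bounded run. Center the disjuncts and keep those that contain $\Omega$. At least one is kept. If $Z^a$ is kept, then $A_iZ^a+\Omega$ lies in a disjunct that is kept too. So $\cA_n$ is $D$-stable. By construction,
\[(A_{i_1}A_{i_2}\cdots A_{i_L}x)_o=E^{(i_1i_2\cdots i_L)}x_o .\]
Projecting the disjuncts on the factor $o$ therefore shows that $\cE'_n$ is $D$-stable. By Lemma \ref{disj}, $\zeta(\cB_n)=\zeta(\cE_n)<1$, and $n\in H$.\qed

\subsection{Consequences for Kleene-like iteration schemes}

The iteration scheme of \cite{GP09} gives up when an iterate leaves a large box, and it is cut off after finitely many steps. Our first corollary shows that every terminating scheme must sometimes give up although the domain contains an invariant.

\begin{corollary}
Let $k\ge2$ and $1/\sqrt k<\theta<1$. Take the dimension and the norm of Theorem \ref{main}(3) for $D=1$, and consider the loops given by $k$ rational matrices of operator norm at most $\theta$.
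\begin{enumerate}
\item The existence of a zonotopic invariant is complete for recursively enumerable problems. No terminating algorithm returns such an invariant exactly when there is one.
\item No computable function of the loop bounds the least number of noise symbols of an invariant, when one exists.
\end{enumerate}
\end{corollary}

\Proof
For each $m$, the existence of an invariant with $m$ generators is a first-order sentence over the real numbers, so it is decidable \cite{Tar51}. The problem is therefore recursively enumerable, and a computable bound on $m$ would make it decidable. Theorem \ref{main} reduces $H$ to it.\qed

\medskip
The second corollary identifies $\sqrt k$ as the worst-case loss per turn, over all dimensions, when the joins are chosen as well as possible.

\begin{corollary}
Let $k\ge2$. Every family of $k$ matrices with $\rho(\cA)>0$ satisfies $\zeta(\cA)<\sqrt k\,\rho(\cA)$. For all $\theta>0$ and $1<\lambda<\sqrt k$, there is a family of $k$ matrices with $\rho(\cA)\le\theta$ and $\zeta(\cA)>\lambda\theta$. Every run of its loop satisfies $Z_T\not\subseteq(\lambda\theta)^T\Omega$ for all $T\ge1$.
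\end{corollary}

\Proof
The first claim is Lemma \ref{exist}, by homogeneity. For the second, apply Theorem \ref{main}(3) at a rate $\theta'\in(1/\sqrt k,1/\lambda)$ and take $n\notin H$. Then $\zeta(\cA_n)\ge1$, and $\cA=(\theta/\theta')\cA_n$ is suitable.

Put $\kappa=\lambda\theta$, and suppose that a run satisfies $Z_T\subseteq\kappa^T\Omega$. Then $\kappa^{-T}Z_T\subseteq Z_0$, so $Y=\sum_{t<T}\kappa^{-t}Z_t$ satisfies
\[A_iY\subseteq\kappa\sum_{t=1}^T\kappa^{-t}Z_t\subseteq\kappa Y .\]
Centering $Y$ gives $\zeta(\cA)\le\kappa$, a contradiction.\qed

\medskip
For example, there is a loop with two branches and contraction rate at most $0.9$ on which every run grows at least as fast as $1.27^t$.

\section{Conclusion and future work}

For loops with $k\ge2$ linear branches and an additive input in a box, zonotopes suffice in every dimension up to the contraction rate $1/\sqrt k$. Beyond this rate, in a large enough dimension, one cannot even decide whether they suffice. Better joins, unfolding with a join at each turn, or a fixed number of disjuncts do not move the threshold.

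Several restrictions should be kept in mind. First, the dimension in Theorem \ref{main}(3) depends on $k$, $\theta$ and $D$, and we have made no attempt to keep it small. In the plane every symmetric polygon is a zonotope, so $\zeta=\rho$. We do not know whether the problem is decidable for contracting loops in dimension three.

Secondly, undecidability concerns the exact question. Every solid zonotope is within a factor $1+\epsilon$ of one with $O(\epsilon^{-2}p\log p)$ generators \cite{Tal90}. If $\zeta(\cA)<1/(1+\epsilon)$, an invariant of that size exists, and quantifier elimination finds it. The complexity of this approximate problem remains to be determined.

Finally, the negative results are about zonotopes in the variables of the program. They do not cover domains that add linear constraints on the noise symbols, nor analyses that keep an unbounded number of paths apart. They show that something beyond zonotopic joins is needed to handle all contracting loops, and it would be useful to find the cheapest extension that does so.

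\begin{thebibliography}{99}

\bibitem{AS98} T. Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.}, 19:487--498, 1998.

\bibitem{AL16} G. Aubrun and C. Lancien. Zonoids and sparsification of quantum measurements. \emph{Positivity}, 20:1--23, 2016.

\bibitem{BN05} V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27:256--272, 2005.

\bibitem{BT00} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.

\bibitem{FLM77} T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139:53--94, 1977.

\bibitem{FLOOPW} N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell. On the Monniaux problem in abstract interpretation. \emph{J. ACM}, 72(2):11:1--11:51, 2025.

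\bibitem{GGP10} K. Ghorbal, E. Goubault, and S. Putot. A logical product approach to zonotope intersection. In \emph{CAV}, 2010. arXiv:1002.2236.

\bibitem{GLP12} E. Goubault, T. Le Gall, and S. Putot. An accurate join for zonotopes, preserving affine input/output relations. \emph{Electron. Notes Theor. Comput. Sci.}, 287, 2012.

\bibitem{GP08} E. Goubault and S. Putot. Perturbed affine arithmetic for invariant computation in numerical program analysis. arXiv:0807.2961, 2008.

\bibitem{GP09} E. Goubault and S. Putot. A zonotopic framework for functional abstractions. arXiv:0910.1763, 2009.

\bibitem{Kas77} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

\bibitem{Kie18} S. Kiefer. On computing the total variation distance of hidden Markov models. In \emph{ICALP}, 2018. arXiv:1804.06170.

\bibitem{Mat93} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

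\bibitem{Mon26} D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

\bibitem{RS60} G.-C. Rota and G. Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 22:379--381, 1960.

\bibitem{Sch01} R. Schneider. On the Busemann area in Minkowski spaces. \emph{Beitr\"age Algebra Geom.}, 42:263--273, 2001.

\bibitem{Sch14} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{Tal90} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108:363--369, 1990.

\bibitem{Tar51} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, second edition, 1951.

\end{thebibliography}

\end{document}
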